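# A Short Proof that Finding Block-Minimum Weakly Convex Hypotheses is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of fitting labeled points of a finite metric space by a weakly convex hypothesis with as few blocks as possible. Stadtländer, Horváth, and Wrobel derive its NP-completeness from that of a rectangle covering problem in the plane. We give a direct reduction from satisfiability that needs no geometry and no structure theory of weakly convex sets. The metric is that of a star in which some distances are shortened by one, and a single inequality describes all of its geodesics. The proof shows that the problem is NP-complete already for one block and one negative example.

**Keywords:** concept learning · consistent hypothesis finding · finite metric spaces · weak convexity · NP-completeness

## 1 Introduction

The *consistent hypothesis finding* (CHF) problem asks for a member of a hypothesis class that contains every positive and no negative training example. Over a metric space, a natural class is formed by the *weakly convex* sets [4, 10], which contain the geodesics between any two of their points that are close enough. Such a set splits into well-separated *blocks*, and their number measures the size of the hypothesis. Stadtländer, Horváth, and Wrobel [11] allow each block its own distance threshold and ask whether the number of blocks can be minimized efficiently. Their main complexity result [11, Theorem 3] states that this problem is NP-complete.

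Their proof starts from the NP-completeness of covering blue points in the plane by few disjoint axis-aligned rectangles that avoid all red points [8, Theorem 4.10]. It places the points in a refined grid, identifies the blocks of the grid with its rectangular subgrids, and translates between families of rectangles and families of blocks. The combinatorial difficulty thus resides in the geometric theorem.

Our contribution is a proof whose *only* external ingredient is the NP-completeness of SAT. The clauses of a formula are the positive examples, the literals are unlabeled, and there is one negative example. For a single block to cover all clauses, *connectivity* forces it to pick a literal from each clause, while *convexity* prevents it from picking a literal together with its negation. The space has just one point per clause, one per literal, and the negative example.

We discuss earlier work in Section 1.1 and fix the terminology in Section 2. The problem is stated in Section 3, and the entire proof is in Section 4. Section 5 derives two by-products, on which the proof does not depend. We close in Section 6.

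### 1.1 Related Work

Learning weakly convex sets goes back to Ekin, Hammer, and Kogan [4] for the Boolean cube and was extended to other metric spaces in [10]. The efficient algorithms in these papers search among the weakly convex *hulls* of the positive examples. The hardness result of [11], and hence ours, concerns hypotheses that need not be such hulls. For ordinary geodesic convexity in graphs, the related half-space separation problem is also NP-complete [9].

Our reduction combines three familiar devices. Joining non-complementary literals is the idea of Karp's reduction from SAT to CLIQUE [7]. Adding vertices adjacent to all original ones, so that convex sets become cliques, is used for convex covers of graphs [1] (see also [5, Theorem 13]); the center of our star plays this role. Finally, clause vertices that can be reached only through their literals are standard in hardness proofs for connected subgraph problems (see, e.g., [6]).

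## 2 Preliminaries

Throughout, $\mathcal M=(X,D)$ is a finite metric space, given by its matrix of rational distances. For nonempty $A,B\subseteq X$, let $D(A,B)=\min\{D(a,b):a\in A,\ b\in B\}$. A point $w$ lies *between* $x$ and $y$ if $D(x,w)+D(w,y)=D(x,y)$. For $\theta\ge0$, a set $B\subseteq X$ is

- *$\theta$-convex* if it contains every point between $x$ and $y$ whenever $x,y\in B$ and $D(x,y)\le\theta$;
- *$\theta$-connected* if any two of its points are joined by a *$\theta$-path* in $B$, i.e., a sequence of distinct points of $B$ with consecutive distances at most $\theta$.

A nonempty set with both properties is a *$\theta$-block*. A set $H$ is *consistent* with examples $E^+,E^-\subseteq X$ if $E^+\subseteq H$ and $H\cap E^-=\emptyset$.

We use Cook's theorem [3, 7]: SAT, the problem of deciding whether a formula in conjunctive normal form (CNF) is satisfiable, is NP-complete. Clauses are regarded as entries of a list, so repeated clauses count as different objects. We may assume that there are at least two clauses and that none is empty.

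## 3 Locally Constrained Block Systems

The hypotheses are unions of separated blocks, each with a threshold of its own.

**Definition 1 ([11, Definition 1]).** *For $\theta\ge0$, a family $\mathcal B=\{(B_j,\theta_j)\}_{j\in J}$ with all $\theta_j\ge\theta$ is a* $\theta$-LC block system *if*

*(i) $B_j$ is a $\theta_j$-block for all $j\in J$, and*

*(ii) $D(B_i,B_j)>\max\{\theta_i,\theta_j\}$ for all distinct $i,j\in J$.*

The system is *consistent* if $\bigcup_{j\in J}B_j$ is. Requiring nonempty blocks loses nothing, as empty ones could be discarded.

*Problem 1 (Block-Minimum CHF Problem [11, Problem 2]).* Given $\mathcal M=(X,D)$ and $E^+,E^-\subseteq X$, *find*, over all $\theta\ge0$, a consistent $\theta$-LC block system with the fewest blocks, or report that none exists.

As usual, NP-completeness refers to the decision version, which asks whether at most $k$ blocks suffice for a given $k$. For $k=1$ and $E^+\neq\emptyset$, condition (ii) is void, and the question is whether there is a consistent $\theta$-block for some $\theta\ge0$.

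## 4 The Reduction from Satisfiability

We now prove [11, Theorem 3], in a somewhat sharper form.

**Theorem 1.** *Problem 1 is NP-complete. This holds even for $k=1$ and $|E^-|=1$.*

*Proof.* For membership in NP, note that a solution has at most $|X|$ blocks, since they are disjoint by (ii). We may take $\theta=0$ and round each $\theta_j$ down to an entry of the distance matrix, as this changes no comparison $D(x,y)\le\theta_j$. The resulting certificate has polynomial size. It is verified by inspecting pairs and triples of points and running one graph search per block.

For hardness, let $\phi$ be a CNF formula with clauses $K$, and let $L$ consist of its variables and their negations. With one new point $z$, set
$$X=\{z\}\,\dot\cup\,L\,\dot\cup\,K,\qquad E^+=K,\qquad E^-=\{z\}.$$
Call two distinct points *linked* if they are two non-complementary literals, or a clause and one of its literals. Put $r(z)=0$, $r=2$ on $L$, and $r=3$ on $K$. Define $D(x,x)=0$ and, for $x\ne y$,
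$$
D(x,y)=\begin{cases} r(x)+r(y)-1 & \text{if $x$ and $y$ are linked,}\\ r(x)+r(y) & \text{otherwise.}\end{cases}
$$
This function is symmetric, positive for $x\neq y$, and computable in polynomial time.

Let $x,y,w$ be distinct points. If $w\ne z$, then $r(w)\ge2$, and so
$$D(x,w)+D(w,y)\ \ge\ r(x)+r(y)+2r(w)-2\ >\ D(x,y).$$
If $w=z$, the left-hand side equals $r(x)+r(y)\ge D(x,y)$, with equality exactly when $x$ and $y$ are not linked. Hence $D$ is a metric, and $w$ lies between $x$ and $y$ if and only if $w=z$ and $x,y$ are not linked. Consequently:

> $(*)$ A set $B\subseteq X\setminus\{z\}$ is $\theta$-convex if and only if any two distinct points of $B$ at distance at most $\theta$ are linked.

We show that $\phi$ is satisfiable if and only if there is a consistent $\theta$-block for some $\theta\geq 0$.

Suppose $T$ is the set of true literals of a satisfying assignment. The set $B=K\cup T$ is consistent. It is $4$-connected, because the points of $T$ have pairwise distance $3$ and each clause has distance $4$ from one of them. An unlinked pair in $B$ includes a clause and therefore has distance at least $5$. By $(*)$, $B$ is $4$-convex.

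Conversely, let $B$ be a consistent $\theta$-block and let $c\in K$. Some $\theta$-path in $B$ leads from $c$ to another clause. By $(*)$, its second point is linked to $c$, so it is a literal of $c$, at distance $4$ from $c$. Thus $B$ contains a literal of every clause, and $\theta\ge4$. Complementary literals are unlinked and have distance $4\le\theta$, so by $(*)$ they are not both in $B$. We can therefore make all literals in $B$ true, which satisfies $\phi$. □

*Example 1.* Let $\phi$ have the clauses $c_1=(v_1\vee v_2)$ and $c_2=(\overline v_1)$. The path $c_1,v_2,\overline v_1,c_2$ has steps of length $4,3,4$, and its points form a consistent $4$-block. The path $c_1,v_1,\overline v_1,c_2$ fails because $z$ is the midpoint of its second step. The direct step from $c_1$ to $c_2$, of length $6$, also has midpoint $z$. □

The theorem remains true if $\theta$ is a prescribed rational constant. Indeed, the converse direction holds for every threshold, and the block with threshold $4$ is admissible whenever $\theta\le4$. For larger $\theta$, multiply all distances by $\theta/4$. In the certificate, raise any rounded threshold that falls below $\theta$ back to $\theta$.

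## 5 Applications: Approximation and Graph Metrics

Repeating the clauses turns the reduction into a lower bound for approximation.

**Corollary 1.** *Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates Problem 1 within a factor of $|X|^{1-\varepsilon}$.*

*Proof.* For a formula $\phi$, let $s=1+|L|+|K|$, $q=\lceil1/\varepsilon\rceil$, and $N=s^q$. Apply the reduction after listing each clause $N$ times. Then $|X|\le s^{q+1}$, so $|X|^{1-\varepsilon}<N$. If $\phi$ is satisfiable, one block suffices. It remains to show that otherwise at least $N$ blocks are needed.

In a consistent system, call a block *large* if it contains a clause and some other point. As in the last paragraph of the proof of Theorem 1, a large block has threshold at least $4$, contains a literal of each of its clauses, and contains no complementary pair. Any two literals have distance at most $4$, so by (ii) there is at most one large block. If $\phi$ is unsatisfiable, some clause therefore has no copy in a large block. Its $N$ copies are singleton blocks. □

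The reduction in [11] produces grid graphs with their shortest-path metric and works with $\theta=2$. The next statement shows that on unweighted graphs some lower bound on $\theta$ is needed for hardness (unless $\mathrm P=\mathrm{NP}$), and that our argument carries over for $\theta=2$.

**Proposition 1.** *For shortest-path metrics of connected unweighted graphs $G$, Problem 1 is*

*(a) solvable in polynomial time if $\theta$ may be chosen freely, and*

*(b) NP-complete if $\theta=2$ is prescribed, even for $k=1$ and $|E^-|=1$.*

*Proof.* Every block induces a connected subgraph, because convexity fills each step of a $\theta$-path with a shortest path of $G$ (as observed in [11, Example 4]).

For (a), assume $E^+\cap E^-=\emptyset$, since otherwise there is no solution. Each block of a consistent system lies in one component of $G-E^-$, so we need at least one block per component that meets $E^+$. These components, each with threshold $1$, form a consistent system and are thus optimal.

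For (b), membership in NP was shown in Section 4. Given $\phi$, take the same points and examples as before. Join all linked pairs by edges, join $z$ to all literals, and subdivide each edge between a clause $c$ and a literal $\ell$ by a vertex $u_{c,\ell}$.

If $T$ is the set of true literals of a satisfying assignment, then $B=K\cup T\cup\{u_{c,\ell}:\ell\in T\}$ is consistent and connected. For any vertex outside $B$, its neighbors in $B$ are either a single clause or a subset of the clique $T$. No such vertex lies between two points of $B$ at distance at most $2$, so $B$ is a $2$-block.

Conversely, a consistent block with threshold at least $2$ contains a path of $G$ from each clause $c$ to another clause. This path begins with $c,u_{c,\ell},\ell$ for a literal $\ell$ of $c$. The block contains no complementary literals, as they have distance $2$ and $z$ lies between them. Making its literals true satisfies $\phi$. □

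## 6 Concluding Remarks

The NP-completeness of the block-minimum CHF problem follows directly from that of SAT, using a metric whose nonzero distances lie in $\{2,\dots,6\}$. The difficulty is present before any blocks have to be counted or kept apart: it is already hard to choose the unlabeled points that connect a single block.

Like [11, Theorem 3], our theorem is a statement about general finite metric spaces. For the special case of planar grids with $\theta=2$, which the construction in [11] addresses, our argument gives no information. It would be interesting to know whether an equally short reduction exists for grids, or for the Hamming space given implicitly by its dimension. Reductions for rectangle covers [2, 8] are a natural starting point for the former.
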